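# GUARANTEED MEAN EFFICIENCY OF A SELECTION OF THE NUMBER OF REGRESSION VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

For nested normal linear models with $1,\dots,K$ variables, we study the infimum of the mean efficiency over all regression functions, at a finite sample size and for any design. When the variance is known, the AIC or $C_p$ procedure attains this infimum exactly when the smallest model is true. Its value is explicit and decreases to $0.280$ as $K$ increases. The same case is least favourable for Mallows' $C_p$ with estimated variance, provided that $n/K$ exceeds an absolute constant. For known variance and a penalty of $\alpha$ per variable, the infimum over all $K$ is determined for $2\le\alpha\le2.3$ and for $\alpha\ge4$; in the latter range it is $1/(\alpha-1)$. The intermediate range is not settled, but $\alpha=3$ is shown to give a better guarantee than every $\alpha$ outside $(2.3,\,3.6]$.

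*Key words:* Selection of variables, mean efficiency, least favourable parameter, oracle inequality.

## 1. Introduction

Shibata [12] proposed to compare selection procedures by their mean efficiency, and proved that the FPE, AIC and $C_p$ procedures (Akaike [1], Mallows [10]) are asymptotically mean efficient. His assumptions force the risk of the best model to diverge. In his simulations these procedures do much less well when the best model is small, and a heavier penalty is then preferable. A statistician does not know which situation he is in. It is therefore natural to ask what efficiency a procedure guarantees, whatever the regression function may be.

Earlier work answers this only in part. The cost of overfitting a true model was computed by random walk methods (Shibata [11], Woodroofe [17], Zhang [18]). Shibata [13], [14] studied the choice of the penalty through an approximate efficiency and a minimax regret. The oracle inequalities of Kneip [9], Birgé and Massart [3] and Cavalier and Golubev [5] are uniform in the regression function, but their constants do not determine the worst case. Foster and George [7] treated a related worst case ratio for selection from all subsets, asymptotically in the number of variables. The purpose of this paper is to find the exact value for nested models.

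Let
$$y=X\beta+e,\qquad e\sim N(0,\sigma^2I_n),$$
where $X$ may have infinitely many columns and $X\beta$ is a well defined vector. Assume that the first $K$ columns are linearly independent, $2\le K\le n$. For $1\le k\le K$, the model $k$ uses the first $k$ columns. It has least squares estimate $\hat\beta(k)$ and residual sum of squares $\mathrm{RSS}(k)$. None of the models need be true. Put
$$L(k)=\|X\beta-X\hat\beta(k)\|^2,\qquad R(k)=\mathrm E\,L(k),\qquad R^*=\min_k R(k).$$
The mean efficiency of a selection $\tilde k$ is $\mathrm{eff}(\tilde k)=R^*/\mathrm E\,L(\tilde k)$.

Except in Theorem 3.2, $\sigma^2$ is known. Let $\hat k_\alpha$ minimize
$$\mathrm{RSS}(k)+\alpha k\sigma^2 .$$
This is the known variance form of the generalized FPE procedure (Bhansali and Downham [2]). It is AIC or $C_p$ for $\alpha=2$, and BIC for $\alpha=\log n$. We define the *guaranteed efficiencies*
$$e_K(\alpha)=\inf_\beta\mathrm{eff}(\hat k_\alpha),\qquad e(\alpha)=\inf_K e_K(\alpha).$$
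By (2.1) below, they do not depend on $n$ or on the design. Put
$$c_N(\alpha)=\sum_{m=1}^N\Pr(\chi^2_{m+2}>\alpha m),\qquad c(\alpha)=c_\infty(\alpha).$$

Two familiar examples, one of overfitting and one of underfitting, give
$$e(\alpha)\le\frac1{\max\{1+c(\alpha),\ \alpha-1\}}.\tag{1.1}$$
The difficulty is to show that no other regression function is worse. We prove equality in (1.1) for $2\le\alpha\le2.3$ and for $\alpha\ge4$, and we determine $e_K(2)$ for every $K$. Whether equality holds for $2.3<\alpha<4$ is left open.

## 2. A finite sample bound for the risk

In the proofs we take $\sigma=1$ and put $N=K-1$. Orthonormalize the first $K$ columns in order, and let $z_i=\mu_i+\varepsilon_i$, $0\le i\le N$, be the corresponding coordinates of $y$. The $\varepsilon_i$ are independent standard normal variables. Then $\hat k_\alpha=1+\hat m$, where $\hat m$ maximizes
$$S_m=\sum_{i=1}^m(z_i^2-\alpha),\qquad 0\le m\le N .$$
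Ties have probability zero.

Let $b_\perp$ be the squared distance of $X\beta$ from the model $K$, and put
$$b_m=\sum_{i=m+1}^N\mu_i^2,\qquad r=\mathrm E\sum_{i=1}^N\{\varepsilon_i^2I_{(\hat m\ge i)}+\mu_i^2I_{(\hat m<i)}\}.$$
Then
$$\mathrm{eff}(\hat k_\alpha)=\frac{b_\perp+1+\min_m(m+b_m)}{b_\perp+1+r}.\tag{2.1}$$
In particular, $e_K(\alpha)\ge1/\rho$ for a number $\rho\ge1$ if, for all $\mu$ and $m$,
$$r\le\rho(m+b_m)+\rho-1.\tag{2.2}$$

We need three facts about a single variable $z=\mu+\varepsilon$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\lambda\ge0$ and $0<s<1$, put
$$p=1-q=\Pr(|z|>\lambda),\quad \tilde p=\Pr\{|z|>(1-s)\lambda\},\quad h=\varphi(\lambda-\mu)+\varphi(\lambda+\mu).$$
Then
$$\mathrm E[\varepsilon z;\,|z|>\lambda]=p+\lambda h,\tag{2.3}$$
$$(1-s)\,\mathrm E[\exp(s\varepsilon z-s^2z^2/2);\,|z|\le\lambda]=1-\tilde p,\tag{2.4}$$
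$$2\lambda h-s\lambda^2p\le(2/s)\,p\log(\tilde p/p).\tag{2.5}$$
The first is an integration by parts. The second follows from
$$\varphi(z-\mu)\exp\{s(z-\mu)z-s^2z^2/2\}=\varphi\{(1-s)z-\mu\}.$$
For the third, shift each tail by $s\lambda$ and use Jensen's inequality:
$$\tilde p=\mathrm E[\exp(s\lambda\varepsilon\,\mathrm{sgn}\,z-s^2\lambda^2/2);\,|z|>\lambda]\ge p\exp(s\lambda h/p-s^2\lambda^2/2).$$

Now let $\alpha>0$, and choose $0<s<1$ and $\gamma$ such that
$$\gamma s-\alpha s^2\ge-2\log(1-s).\tag{2.6}$$
Put
$$C=\frac{2(1-s)}s,\qquad Y_j=\sum_{i=1}^j(2\varepsilon_iz_i-\gamma),\qquad W_j=\exp\Big(\frac s2Y_j-\frac{s^2}2S_j\Big).$$
Let $\tau$ be the first $j$ with $S_j>0$, or $\infty$ if there is none.

Exponential martingales are a standard tool for ordered models; see [5]. The useful feature of the following lemma is that it bounds $\mathrm E[Y_\tau;\tau\le j]$ by $C\Pr(\tau>j)$. Because of this factor, the bounds for successive records of $S$ do not accumulate.

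LEMMA 2.1. *Under* (2.6), *for* $0\le j\le N$,
$$\mathrm E[Y_\tau;\,\tau\le j]+C\,\mathrm E[W_j-1;\,\tau>j]\le0 .$$

PROOF. Condition on $z_1,\dots,z_{j-1}$, on the event $\tau\ge j$. Write $Y=Y_{j-1}$, $W=W_{j-1}$ and $t=\alpha-S_{j-1}\ge\alpha$. For any $p,u>0$, apply the inequality $x\ge p+p\log(x/p)$ to $x=(1-s)Wu$. By (2.6), this gives
$$CWu\ge p(Y+2-\gamma+C+st)+(2/s)\,p\log(u/p).\tag{2.7}$$

We have $\tau=j$ exactly when $|z_j|>\lambda=t^{1/2}$. By (2.3), (2.5) and (2.7) with $u=\tilde p$, the conditional expectation of $Y_jI_{(\tau=j)}$ is
$$p(Y+2-\gamma)+2\lambda h\le CW\tilde p-Cp .$$
By (2.4) and (2.6), that of $C(W_j-1)I_{(\tau>j)}$ is at most $CW(1-\tilde p)-Cq$. The sum is at most $C(W-1)$. Hence the left hand side of the lemma is nonincreasing in $j$, and it vanishes for $j=0$. ∎

Let $\mathrm{df}=\sigma^{-2}\,\mathrm E\langle e,X\hat\beta(\hat k_\alpha)\rangle$ denote the degrees of freedom of the selected fit.

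THEOREM 2.1. *For any $\alpha>0$ and any $\beta$,*
$$\mathrm{df}-\mathrm E\,\hat k_\alpha\le\{2(\alpha+1)(\mathrm E\,\hat k_\alpha-1)\}^{1/2}.\tag{2.8}$$
*If $\alpha>2$, then*
$$\mathrm E\,L(\hat k_\alpha)\le\min_k\{R(k)+(\alpha-2)(k-1)\sigma^2\}+\frac{2(\alpha+1)}{\alpha-2}\,\sigma^2 .\tag{2.9}$$

PROOF. We show $\mathrm E\,Y_{\hat m}\le C$ by induction on $N$; it is trivial for $N=0$. If $\tau>N$, then $\hat m=0$. Otherwise $\hat m-\tau$ is the selection based on $z_{\tau+1},\dots,z_N$. Hence, by Lemma 2.1,
$$\mathrm E\,Y_{\hat m}\le\mathrm E[Y_\tau;\,\tau\le N]+C\Pr(\tau\le N)\le C .$$

Put $x=s/(1-s)$. Since $-(2/s)\log(1-s)\le2+x$, we may take $\gamma=2+(\alpha+1)x$. Thus, for every $x>0$,
$$2(\mathrm{df}-\mathrm E\,\hat k_\alpha)=\mathrm E\sum_{i=1}^{\hat m}(2\varepsilon_iz_i-2)\le(\alpha+1)x\,\mathrm E\,\hat m+2/x .$$
Minimizing over $x$ gives (2.8).

Next, $\varepsilon_i^2-\mu_i^2=2\varepsilon_iz_i-z_i^2$ and $S_{\hat m}\ge S_m$. Therefore, for every $m$,
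$$r\le b_m+(\alpha-1)m+\mathrm E\sum_{i=1}^{\hat m}(2\varepsilon_iz_i-\alpha).\tag{2.10}$$
The choice $x=(\alpha-2)/(\alpha+1)$ gives (2.9). ∎

The left hand side of (2.8) is the excess degrees of freedom of Tibshirani and Rosset [16]. The general bounds in [16] and in Cauchois, Ali and Duchi [4] depend on the number of models, whereas (2.8) does not.

## 3. Guaranteed mean efficiency

For exact results we split $r$ at a given $m$, and treat the terms with $i\le m$ and with $i>m$ separately.

Put $M=\max_{k\ge m}(S_k-S_m)$. This variable is nonnegative and independent of $z_1,\dots,z_m$, and $\min(\hat m,m)$ maximizes
$$S_j+MI_{(j=m)},\qquad 0\le j\le m.\tag{3.1}$$
Let $H_m$ be the supremum, over all $\mu_1,\dots,\mu_m$ and all constants $M\ge0$, of the risk of the selection (3.1) on these $m$ coordinates. Put $H_0=0$. The terms of $r$ with $i\le m$ then sum to at most $H_m$.

A single coordinate which is retained when $z^2>t$ has risk $1+\mathrm E[z(2\mu-z);\,z^2\le t]$. Suppose that $\mu\ge0$. The integrand is nonpositive for $z\le0$. For $z>0$ and $v=\mu-z$,
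$$z(2\mu-z)\varphi(v)=(z^2+2zv)\varphi(v)\le z^2\varphi(0)+2z\varphi(1).$$
So the risk, for any threshold not exceeding $t\ge0$, is at most
$$\psi(t)=1+\varphi(0)t^{3/2}/3+\varphi(1)t .$$
In (3.1) with $m\le2$, the $i$th coordinate is retained when $z_i^2$ exceeds a threshold which is independent of $z_i$ and at most $i\alpha$. Hence
$$H_1\le\psi(\alpha),\qquad H_2\le\psi(\alpha)+\psi(2\alpha).\tag{3.2}$$

LEMMA 3.1. *Assume* (2.6) *and let $\kappa\ge0$. Let either $\eta=0$ or, for some $1\le t_0\le\alpha$ and $\omega=e^{-2t_0}$,*
$$\eta=\min\Big[\alpha-t_0,\ \ 1.595\sqrt\alpha-1,\ \ \frac1s\Big\{2\log2-\frac{2(1+\omega)^2}{\pi(1-\omega)}\Big\}\Big].$$
*Suppose that for each $m\ge1$ at least one of the inequalities*
$$H_m\le(\gamma-1)m+\kappa,\qquad C\le\kappa+(\gamma-\alpha)m+\eta$$
*holds. Then the first holds for every $m$.*

PROOF. We use induction, and may assume the second inequality for the current $m$. Let $\tau$ now be the first $j$ at which (3.1) is positive. Let $A$ be the event that there is no such $j$, and put $\zeta=\min(\tau,m)$.

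On $A$ no coordinate is retained. Outside $A$ the first $\tau$ coordinates are retained and the problem starts afresh. By the induction hypothesis, the risk minus $(\gamma-1)m+\kappa$ is at most
$$(2-\gamma)\,\mathrm E\,\zeta+\mathrm E\Big[\sum_{i=1}^m(\mu_i^2-\varepsilon_i^2)-\kappa;\,A\Big].$$
Here $(2-\gamma)\,\mathrm E\,\zeta=\mathrm E\,Y_\zeta$ by optional stopping, and the sum equals $S_m-Y_m-(\gamma-\alpha)m$. So we have to prove
$$\mathrm E[Y_\tau;\,A^c]+\mathrm E[S_m-(\gamma-\alpha)m-\kappa;\,A]\le0.\tag{3.3}$$

Condition on $z_1,\dots,z_{m-1}$, on the event $\tau\ge m$. Define $Y,W,t$ as in the proof of Lemma 2.1, and put $\lambda^2=\max(t-M,0)$ and $z=z_m$. By Lemma 2.1 with $j=m-1$, it suffices for (3.3) that
$$p(Y+2-\gamma)+2\lambda h-\mathrm E[t-z^2;\,|z|\le\lambda]-\{(\gamma-\alpha)m+\kappa\}q\le C(W-1).$$
By (2.7) with $u=1$ and the assumed bound on $C$, this follows from
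$$\mathrm E[t-z^2;\,|z|\le\lambda]+\Delta\ge\eta q,\qquad \Delta=stp-2\lambda h+(2/s)\,p\log(1/p).\tag{3.4}$$
Both terms on the left are nonnegative, by (2.5) and $t\ge\lambda^2$. This settles the case $\eta=0$. For the other choice of $\eta$, we take $\mu=\mu_m\ge0$ and distinguish three cases.

(i) If $\lambda^2\le t_0$, then $t-z^2\ge\alpha-t_0$ whenever $|z|\le\lambda$.

(ii) Let $\lambda^2>t_0$ and $\mu\le\lambda$. The density of $|z|$ has monotone likelihood ratio in $\mu$, so $\mathrm E[\lambda^2-z^2\mid |z|\le\lambda]$ is at least its value at $\mu=\lambda$. That value is at least
$$2\int_0^{2\lambda}(2\lambda u-u^2)\varphi(u)\,du\ge4\varphi(0)\lambda-1 .$$
Since $1\le\lambda\le\sqrt t$, it follows that
$$\mathrm E[t-z^2\mid |z|\le\lambda]\ge t-\lambda^2+1.595\lambda-1\ge1.595\sqrt t-1\ge\eta .$$

(iii) Let $\lambda^2>t_0$ and $x=\mu-\lambda>0$. Then $p\ge1/2$, so that $p\log(1/p)\ge q\log2$. Also $s\lambda^2p-2\lambda h\ge-h^2/(sp)$. Hence
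$$\Delta\ge(q/s)\{2\log2-h^2/(pq)\}.$$
Since $\varphi(v+2\lambda)\le\omega\varphi(v)$ for $v\ge x$, we have
$$h\le(1+\omega)\varphi(x),\qquad q\ge(1-\omega)\Phi(-x),\qquad p\ge\Phi(x).$$
Comparing a square with its circumscribed disc gives $\{2\Phi(x)-1\}^2\le1-e^{-x^2}$, that is, $\varphi(x)^2\le(2/\pi)\Phi(x)\Phi(-x)$. Therefore $\Delta\ge\eta q$.

This proves (3.4) in all cases. ∎

The bound for the remaining terms is an equality when $m=0$ and $b_0=0$.

LEMMA 3.2. *Put $a_N=N/(2e)$ if $0<\alpha\le1$, and*
$$a_N=\min\Big\{\frac N{2e},\ \frac{1+(\alpha+1)/(2e)}{\alpha-1}\Big\}\quad\text{if }\alpha>1 .$$
*Then, with $A_N=1+e^{-2}+a_N$, for $0\le m\le N$,*
$$r\le H_m+c_{N-m}(\alpha)+A_Nb_m .\tag{3.5}$$
*If $b_0=0$, then $r=c_N(\alpha)$.*

PROOF. The last assertion is known ([13], [17]). If $b_0=0$, then $r=\mathrm E\,S_{\hat m}+\alpha\,\mathrm E\,\hat m$. The identities
$$\mathrm E\,S_{\hat m}=\sum_{j=1}^N\mathrm E\,S_j^+/j,\qquad \mathrm E\,\hat m=\sum_{j=1}^N\Pr(S_j>0)$$
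for random walks (Spitzer [15], Feller [6], Chapter XII) give
$$r=\sum_{j=1}^Nj^{-1}\,\mathrm E[\chi_j^2;\,\chi_j^2>\alpha j]=c_N(\alpha).$$

In general, put
$$2U_i=\max_{k\ge0}S_k-\max_{k\ge i}S_k .$$
There is a function $t_i$ of the other coordinates such that $\hat m\ge i$ exactly when $z_i^2>t_i$, and $2U_i=(t_i-z_i^2)^+$. For a fixed threshold $t$, the risk of a coordinate is
$$P_3+\mu^2(1-2P_3+P_5),\qquad P_d=\Pr(z^2+\chi^2_{d-1}>t),$$
where the chi-square variable is independent of $z$ (Judge and Bock [8]). Hence the $i$th term of $r$ equals
$$\mathrm E[e^{-U_i}+\mu_i^2\{1+(U_i-1)e^{-U_i}\}]\le\mathrm E\,e^{-U_i}+(1+e^{-2})\mu_i^2 .\tag{3.6}$$
It remains to prove
$$\sum_{i>m}\mathrm E\,e^{-U_i}\le c_{N-m}(\alpha)+a_Nb_m .\tag{3.7}$$

For $i>m$, represent $z_i^2$ as $w_i+v_i$, where $w_i$ is $\chi^2_1$ and $v_i$ is an independent Poisson mixture of chi-square variables. Then $v=\sum_{i>m}v_i$ is distributed as $\chi^2_{2J}$, where $J$ is Poisson with mean $b_m/2$.

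Let $D_i$ be defined as $2U_i$, but for the walk which starts at time $m$ and has steps $w_i-\alpha$. Then $2U_i\ge D_i-v$, and so
$$\mathrm E\,e^{-U_i}=\Pr(2U_i\le\chi_2^2)\le\Pr(D_i\le\chi^2_{2J+2}).$$
Given $J=0$, the right hand sides sum to $c_{N-m}(\alpha)$, by (3.6) for a zero mean. Increasing $J$ from $j$ to $j+1$ adds $2\sum_i\mathrm E\,g(D_i)$, where $g$ is the density of $\chi^2_{2j+4}$. Thus (3.7) follows once we show
$$\sum_{i>m}\mathrm E\,g(D_i)\le a_N .$$

The density $g$ is unimodal, vanishes at zero, and is bounded by $1/(2e)$. This gives the bound $N/(2e)$. The other bound follows by integrating over the level sets of $g$, provided that for $\alpha>1$ and $0<x\le x'$,
$$\mathrm E\,\#\{i:\ x\le D_i\le x'\}\le\frac{x'-x+\alpha+1}{\alpha-1}.\tag{3.8}$$

To prove (3.8), let $T$ be the walk of length $N-m$ with steps $\alpha-w_N,\ \alpha-w_{N-1},\dots$. Then $D_i$ is the overall maximum of $T$ minus its maximum up to time $N-i$.

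Cut $T$ at its strict upper records. Reverse the order of the completed pieces, and leave the last incomplete piece in place. This operation is an involution. For given lengths of the pieces it is a fixed permutation of the steps, so it preserves the law of $T$. Consequently the count in (3.8) is distributed as the total length of the completed pieces which end at a height in $[x,x']$.

Extend $T$ to an infinite walk. Let $\nu_1$ be the first time that $T\ge x-\alpha$, and $\nu_2$ the first time that $T>x'$. A step, and hence a piece, rises by at most $\alpha$. Therefore $\nu_1<\nu_2$, and the pieces in question lie between the times $\nu_1$ and $\nu_2-1$. Wald's identity gives
$$(\alpha-1)\,\mathrm E(\nu_2-\nu_1)\le(x'+\alpha)-(x-\alpha),$$
which proves (3.8). ∎

We will use the following values. For $\alpha=2$,
$$c_1=0.5724,\quad c_2=0.9784,\quad c_3=1.2846,\quad c_4=1.5227,\quad c_5=1.7113 .$$
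Further,
$$c(2)=2.568,\qquad c(2.3)>1.69,\qquad c(3)<0.86,\qquad c(4)<0.42 .$$
These are obtained by direct summation, the remainders being controlled by Chernoff's bound $\Pr(\chi^2_{m+2}>\alpha m)\le\alpha(\alpha e^{1-\alpha})^{m/2}$. Finally, for all $N$, we have $A_N<2.688$ if $\alpha\ge2$ and $A_N<2.01$ if $\alpha\ge3$.

THEOREM 3.1. *For every $K\ge2$,*
$$e_K(2)=\Big\{1+\sum_{m=1}^{K-1}\Pr(\chi^2_{m+2}>2m)\Big\}^{-1}.$$
*The infimum is attained if and only if $X\beta$ belongs to the smallest model.*

PROOF. If $b_\perp=b_0=0$, the efficiency is $1/(1+c_N)$ by Lemma 3.2. By (2.1) and (3.5), it is strictly larger in every other case provided that
$$A_N<1+c_N,\qquad H_m+c_{N-m}<(1+c_N)m+c_N\quad(1\le m\le N).\tag{3.9}$$

The first inequality follows from $A_N<1.136+0.184N$ for $N\le4$, and from $A_N<2.688<1+c_5$ for $N\ge5$.

For $m=1$, (3.2) gives $H_1<1.87$. This is less than $1+2c_1$, as required for $N=1$, and less than $1+c_2$, which suffices for $N\ge2$. For $m=N=2$, (3.2) gives $H_2<4.90<2+3c_2$.

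For $m\ge2$ and $N\ge3$, use Lemma 3.1 with
$$s=0.38,\qquad\gamma=3.28,\qquad\kappa=0.71,\qquad\eta=0 .$$
The two sides of (2.6) are $0.9576$ and $0.9561$. We have $C<3.27=\kappa+2(\gamma-2)$, and the case $m=1$ of the lemma is covered by (3.2). Hence $H_m\le2.28m+0.71$, and it is enough that
$$0.71<2(c_N-1.28)+c_N-c_{N-2}.$$
The right hand side exceeds $0.72$ for $N=3$ and $1.02$ for $N=4$. For $N\ge5$ it exceeds $2(c_5-1.28)>0.86$. ∎

The margin in (3.9) allows the variance to be estimated. Put $\nu=n-K$. Mallows' procedure selects the $\tilde k$ which minimizes $\mathrm{RSS}(k)+2k\,\mathrm{RSS}(K)/\nu$. The condition of the next theorem holds for all large $n$ under the assumption $K=o(n)$ of [12].

THEOREM 3.2. *There is an absolute constant $n_0$ such that, whenever $n\ge n_0K$,*
$$\inf_{\beta,\,\sigma^2}\mathrm{eff}(\tilde k)=\Big\{1+\sum_{m=1}^{K-1}\Pr\Big(F_{m+2,\,\nu}>\frac{2m}{m+2}\Big)\Big\}^{-1}.$$
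*The infimum is attained if and only if $X\beta$ belongs to the smallest model.*

PROOF. We first show that there are absolute constants $\delta,B>0$ such that, for all $\alpha>0$, $N$, $m$ and $\mu$,
$$r\le c_N(\alpha)+\{1+c_N(\alpha)-\delta+B|\alpha-2|\}(m+b_m).\tag{3.10}$$

The verification of (3.9) used only the monotonicity of $c_N$ in $N$ and finitely many strict inequalities between continuous functions of $\alpha$. So (3.9) holds in a fixed neighbourhood of $\alpha=2$, with $1+c_N(\alpha)-\delta$ in place of $1+c_N$. By (3.5), this gives (3.10) there.

Outside that neighbourhood it is enough to have $H_m\le(\alpha+2)m$ and $a_N\le c_N(\alpha)+B_0$ for an absolute constant $B_0$. The first bound is Lemma 3.1 with $s=1/2$, $\gamma=\alpha+3$ and $\kappa=\eta=0$. The second is clear for $\alpha\ge2$. For $\alpha<2$, let $N_1$ be the largest $j\le N$ with $(\alpha-1)j\le10$. Then
$$a_N\le0.184N_1,\qquad c_N(\alpha)\ge\sum_{j=1}^{N_1}\Pr(\chi^2_{j+2}>j+10).$$
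The terms of the last sum tend to $1/2$, so $B_0$ exists. This proves (3.10).

Now $\tilde k=\hat k_\alpha$ with $\alpha=2\,\mathrm{RSS}(K)/\nu$, which is independent of the $z_i$. This $\alpha$ is distributed as $\alpha_0+\alpha_1$, where $\alpha_0=2\chi^2_\nu/\nu$, $\alpha_1\ge0$ and $\mathrm E\,\alpha_1=2b_\perp/\nu$. The sum in the theorem is $\bar c=\mathrm E\,c_N(\alpha_0)$, and $\bar c\ge c_1(4)/2$ by Markov's inequality.

Put $Q=\min_m(m+b_m)\le N$. Since $c_N(\alpha)$ decreases in $\alpha$, averaging (3.10) gives
$$\mathrm E\,L(\tilde k)\le1+\bar c+\{1+\bar c-\delta+B(8/\nu)^{1/2}\}Q+(1+2BN/\nu)b_\perp .$$
If $n/K$ is large enough, this is less than $(1+\bar c)(1+Q+b_\perp)$ unless $Q=b_\perp=0$. In that case $R^*=1$, and $\mathrm E\,L(\tilde k)=1+\bar c$ by Lemma 3.2. ∎

We return to known variance and compare different penalties.

THEOREM 3.3. *Inequality* (1.1) *holds for every $\alpha>0$. Moreover,*
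$$e(\alpha)=\begin{cases}1/\{1+c(\alpha)\},&2\le\alpha\le2.3,\\[2pt] 1/(\alpha-1),&\alpha\ge4,\end{cases}$$
*and $1/2.6\le e(3)\le1/2$. In particular, $e(\alpha)<e(3)$ for every $\alpha$ outside $(2.3,\,3.6]$.*

PROOF. The case $b_\perp=b_0=0$ gives $e(\alpha)\le1/\{1+c(\alpha)\}$. If $\alpha>2$, take $1<x<\alpha-1$ and $\mu_N^2=xN$, and let $b_\perp$ and the other $\mu_i$ vanish. Then $R^*=1+N$, and $S_N/N$ tends in probability to $x+1-\alpha<0$. Thus, with probability tending to one, $\hat m<N$ and the loss is at least $xN$. Hence $e(\alpha)\le1/x$, which proves (1.1).

For the lower bounds we verify (2.2) by Lemma 3.1 and (3.5). Each choice of $s$ and $\gamma$ below satisfies (2.6).

(i) For $2\le\alpha\le2.3$, take $s=0.44$, $\gamma=3.69$ and $\kappa=\eta=0$. Then $C<2.55<2(\gamma-\alpha)$ and $H_1\le\psi(2.3)<2.03$. Hence
$$r\le2.69(m+b_m)+c(\alpha).$$
Since $c(\alpha)>1.69$, (2.2) holds with $\rho=1+c(\alpha)$.

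(ii) For $\alpha\ge4$, take $s=0.37$, $\gamma=\alpha$, $\kappa=1.5$ and $t_0=2$. Then $\eta>1.92$ and $C<3.41<\kappa+\eta$. Hence
$$r\le(\alpha-1)m+1.5+0.42+2.01\,b_m,$$
and (2.2) holds with $\rho=\alpha-1$.

(iii) For $\alpha=3$, take $s=0.365$, $\gamma=3.6$, $\kappa=0.74$ and $t_0=1.45$. Then $\eta=1.55$, $C<3.48<\kappa+2(\gamma-3)+\eta$ and $H_1\le\psi(3)<2.42$. Hence
$$r\le2.6\,m+0.74+0.86+2.01\,b_m,$$
and (2.2) holds with $\rho=2.6$.

Finally, (1.1) gives $e(\alpha)<1/2.69$ for $\alpha\le2.3$ and $e(\alpha)<1/2.6$ for $\alpha>3.6$. ∎

By Theorem 3.3, the BIC procedure with known variance has mean efficiency at least $1/(\log n-1)$ whenever $n\ge55$.

Our bounds also recover the asymptotic theorem of [12] for nested models with known variance. For $\alpha=2$, (3.7) gives $\mathrm E\,\hat m\le m+2.57+1.56\,b_m$. Combining this with (2.8) and (2.10), we obtain
$$\mathrm E\,L(\hat k_2)\le R^*+8\sigma\sqrt{R^*}.$$
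Thus the efficiency of $\hat k_2$ tends to one uniformly as $R^*/\sigma^2\to\infty$, and it is never below $0.280$.

Numerical values are collected in Tables 1 and 2. The last row of Table 2 is taken from the simulations of [12], which concern one regression function, with $n=400$ and an estimated variance.

Table 1. Guaranteed efficiency for $\alpha=2$

| $K$ | 2 | 3 | 4 | 6 | 11 | $\infty$ |
|---|---|---|---|---|---|---|
| $e_K(2)$ | 0.636 | 0.505 | 0.438 | 0.369 | 0.309 | 0.280 |

Table 2. Guaranteed efficiency for various penalties

| $\alpha$ | 2 | 3 | 4 | 5 | $\log400$ |
|---|---|---|---|---|---|
| $e(\alpha)$ | 0.280 | between 0.384 and 0.5 | 0.333 | 0.250 | 0.200 |
| least efficiency observed in [12] | 0.51 | 0.63 | 0.63 | 0.58 | 0.56 |

Among these five penalties, $\alpha=3$ has the best guarantee, although only $\alpha=2$ is asymptotically mean efficient. If equality held in (1.1) throughout $2.3<\alpha<4$, the best penalty would be the root of $c(\alpha)=\alpha-2$, which is about $2.9$. We have not proved this.

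## REFERENCES

[1] Akaike, H. (1970). Statistical predictor identification, *Ann. Inst. Statist. Math.*, **22**, 203-217.

[2] Bhansali, R. J. and Downham, D. Y. (1977). Some properties of the order of an autoregressive model selected by a generalization of Akaike's FPE criterion, *Biometrika*, **64**, 547-551.

[3] Birgé, L. and Massart, P. (2001). Gaussian model selection, *J. Eur. Math. Soc.*, **3**, 203-268.

[4] Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?", arXiv:2112.14353.

[5] Cavalier, L. and Golubev, Yu. (2006). Risk hull method and regularization by projections of ill-posed inverse problems, *Ann. Statist.*, **34**, 1653-1677.

[6] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

[7] Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression, *Ann. Statist.*, **22**, 1947-1975.

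[8] Judge, G. G. and Bock, M. E. (1978). *The Statistical Implications of Pre-test and Stein-rule Estimators in Econometrics*, North-Holland, Amsterdam.

[9] Kneip, A. (1994). Ordered linear smoothers, *Ann. Statist.*, **22**, 835-866.

[10] Mallows, C. L. (1973). Some comments on $C_p$, *Technometrics*, **15**, 661-675.

[11] Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion, *Biometrika*, **63**, 117-126.

[12] Shibata, R. (1983). Asymptotic mean efficiency of a selection of regression variables, *Ann. Inst. Statist. Math.*, **35**, 415-423.

[13] Shibata, R. (1984). Approximate efficiency of a selection procedure for the number of regression variables, *Biometrika*, **71**, 43-49.

[14] Shibata, R. (1986). Selection of the number of regression variables; a minimax choice of generalized FPE, *Ann. Inst. Statist. Math.*, **38**, 459-474.

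[15] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory, *Trans. Amer. Math. Soc.*, **82**, 323-339.

[16] Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE?, *J. Amer. Statist. Assoc.*, **114**, 697-712.

[17] Woodroofe, M. (1982). On model selection and the arc sine laws, *Ann. Statist.*, **10**, 1182-1194.

[18] Zhang, P. (1992). On the distributional properties of model selection criteria, *J. Amer. Statist. Assoc.*, **87**, 732-737.
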